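# Exponential Weights with Arbitrary Learning Rates: Last-Iterate Convergence & Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weights is the standard rule for learning in repeated games. Its convergence theory in potential games asks for small or vanishing learning rates. At large rates, the version driven by expected payoffs can be chaotic even with two players. When players respond to the actions actually played, convergence at a constant rate is an open problem, previously solved for coordination games with diagonal payoffs (D'Andrea et al., 2024). We solve it for all two-player potential games and, with any number of players, for polymatrix potential games, affine congestion games and load balancing with strictly increasing costs. For all positive learning rates, the strategies have finite expected path length and converge almost surely to a Nash equilibrium. Every player's expected regret is bounded uniformly in the horizon. No genericity assumption is made.

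**Keywords:** Exponential Weights, Potential Games, Large Learning Rates

## 1 Introduction

Exponential weights is a basic algorithm of online learning (Littlestone and Warmuth, 1994). In a repeated game, player $i$ draws an action $a_i^t$ from a mixed strategy $p_i^t$, observes the actions $a_{-i}^t$ of the others, and sets

$$p_i^{t+1}(b)\ \propto\ p_i^t(b)\exp\big(\eta_i\,u_i(b,a_{-i}^t)\big). \tag{EW}$$

The usual analysis takes the learning rates $\eta_i$ to be small or vanishing. The iteration then tracks the replicator dynamics, along which the potential of a potential game increases (Kleinberg et al., 2009; Héliou et al., 2017).

At large rates this approximation breaks down. If the sampled payoff in (EW) is replaced by its expectation, limit cycles and chaos appear in congestion games with two players and two links (Palaiopanos et al., 2017).

The sampled iteration is a different process, and much less is known about it. The potential is not in general a submartingale, and stochastic approximation does not apply at a fixed rate. D'Andrea, Gensbittel and Renault (2024) describe the convergence of (EW) at constant rates as "essentially an open problem". They prove convergence for coordination games whose payoffs vanish off the diagonal, but their results leave it undecided even for a $2\times3$ common-payoff game that they discuss. We therefore ask:

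> *Does exponential weights with sampled actions converge in potential games at every learning rate?*

We show that it does for all two-player potential games and for several standard many-player classes. With three or more players we need a condition on payoff ties (Assumption 5.1). Games that violate it remain open.

**Our contributions.**

1. **Convergence in all two-player potential games.** At arbitrary and possibly unequal rates, the strategies converge almost surely to a single Nash equilibrium. Their expected path length is bounded uniformly over initializations, and convergence is eventually exponential.

2. **Bounded regret.** Every player has $\mathcal O(1)$ expected regret over an infinite horizon, with no tuning and no change to (EW).

3. **Many-player games.** Both results extend to polymatrix potential games, weighted congestion games with affine costs, and load balancing with strictly increasing costs.

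4. **An analysis of payoff ties.** Tied actions can influence each other while having arbitrarily small probabilities. We bound their total interaction at all scales simultaneously (Proposition C.4). This is the main technical step.

## 2 Problem Setup & Assumptions

There are $n$ players with finite action sets $A_i$ and payoffs $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Payoffs are extended multilinearly, and a mixed profile is identified with its product law on $A$. Given the history $\mathcal F_t$ of the rounds before $t$, the profile $a^t$ has law $p^t$.

**Blanket Assumptions.** The rates $\eta_i>0$ are fixed and arbitrary, and $p^0$ gives positive probability to every action. The game has a weighted potential (Monderer and Shapley, 1996a).

**Assumption 2.1 (Potential game).** There are $\Phi:A\to\mathbb R$ and $w_i>0$ such that, for all $i$, $a\in A$ and $b\in A_i$,
$$u_i(b,a_{-i})-u_i(a)=w_i\big(\Phi(b,a_{-i})-\Phi(a)\big).$$

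A Nash equilibrium $p$ is *quasi-strict* if $u_i(b,p_{-i})<u_i(p)$ whenever $p_i(b)=0$. The regret of player $i$ is
$$\mathrm{Reg}_i(T)=\max_{b\in A_i}\sum_{t<T}\big(u_i(b,a^t_{-i})-u_i(a^t)\big).$$

## 3 Prior State of the Art

To our knowledge, the strongest convergence results for (EW) at constant rates are the following.

**Theorem 3.1 (D'Andrea et al., 2024).** In a finite game, the following hold almost surely.

1. **Strict equilibria.** For each strict Nash equilibrium $a$, either $a^t=a$ for all large $t$, or $p^t(a)\to0$.
2. **Possible limits.** If $p^t$ converges, its limit is a Nash equilibrium in which each player's supported actions earn equal payoffs against every supported profile of the others.
3. **Diagonal games.** If the players share an action set, and payoffs are positive when all choose the same action and zero otherwise, then $p^t$ converges to a strict Nash equilibrium.

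Only the third statement establishes that a limit exists. Moreover, absorption at a strict equilibrium cannot explain convergence in general. With payoff ties, such an equilibrium need not exist, and when one exists the players may never play it (Section 6). A proof must also exclude perpetual slow motion among tied actions.

## 4 Convergence Guarantees

We begin with two players, where a potential is all that is needed.

**Theorem 4.1.** Let $n=2$ and let Assumption 2.1 hold. There is a finite constant $C$, depending only on the game and the rates, such that the following hold for every fully mixed $p^0$.

1. **Finite length.** $\mathbb E\sum_{t\ge0}\sum_i\|p_i^{t+1}-p_i^t\|_1\le C$. In particular, $p^t$ converges almost surely to a random profile $p^\infty$.
2. **Equilibrium.** Almost surely, $p^\infty$ is a quasi-strict Nash equilibrium and $\Phi$ is constant on its support.
3. **Identification and rate.** Almost surely, $a^t$ lies in the support of $p^\infty$ for all large $t$, and $p^t\to p^\infty$ exponentially fast. If $p_i^\infty(b)=0$, then
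$$\lim_{t\to\infty}\frac1t\log p_i^t(b)=-\eta_i\big(u_i(p^\infty)-u_i(b,p^\infty_{-i})\big)<0 .$$

Theorem 4.1 covers the two-player congestion games in which the expected-payoff iteration is chaotic. In these games, sampling restores convergence at every learning rate. The constant $C$ may be very large, and we do not bound the time at which the support is identified.

The same analysis controls regret.

**Corollary 4.2.** Under the assumptions of Theorem 4.1, there is a finite $C$, depending only on the game and the rates, such that
$$\mathbb E\Big[\sup_{T}\mathrm{Reg}_i(T)\Big]\le\frac1{\eta_i}\Big(\log\frac1{\min_bp_i^0(b)}+C\Big).$$

For comparison, the worst-case regret bound for exponential weights at a fixed rate grows linearly in $T$.

## 5 Arbitrary Learning Rates in Many-Player Games

With more than two players, tied actions can interact in groups without interacting in pairs. The next assumption limits this.

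Fix a profile $o\in A$. A *deviation* from $o$ is a player $i$ together with an action other than $o_i$. A set $S$ of deviations is *feasible* if it contains at most one per player. It then defines a profile $o[S]$, and we put
$$\varphi(S)=\Phi(o[S])-\Phi(o).$$
A deviation $b$ is *neutral* if $\varphi(\{b\})=0$. For neutral deviations $b,c$ of different players, put $D_{bc}=\varphi(\{b,c\})$. We write $S+b$ for $S\cup\{b\}$.

**Assumption 5.1 (Ties interact through pairs).** For every $o$ and every feasible set $S+b+c$ of neutral deviations, with $b,c$ distinct and outside $S$,
$$D_{bc}=0\quad\Longrightarrow\quad\varphi(S+b+c)-\varphi(S+b)-\varphi(S+c)+\varphi(S)=0. \tag{1}$$

The following lemma, proved in Appendix C.6, gives standard classes that satisfy it.

**Lemma 5.2.** Assumptions 2.1 and 5.1 hold in the following games.

- **Two players.** All two-player weighted potential games.
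- **Pairwise potentials.** All weighted potential games in which $\Phi$ is a sum of terms involving at most two players each. These include network coordination, graph coloring, and weighted congestion games with affine costs.
- **Load balancing.** All unweighted congestion games in which each action is a single resource and costs are strictly increasing.
- **No ties.** All weighted potential games without neutral deviations.

**Theorem 5.3.** Under Assumptions 2.1 and 5.1, the conclusions of Theorem 4.1 hold for any number of players.

**Corollary 5.4.** Under the same assumptions, the regret bound of Corollary 4.2 holds for every player.

By Lemma 5.2, these statements contain those of Section 4. They are proved in Appendix C.

## 6 Examples

**The limit can be mixed.** D'Andrea et al. (2024, Example 3) consider the following common-payoff game.

| | L | M | R |
|---|---|---|---|
| T | 3 | 0 | 2 |
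| B | 0 | 3 | 2 |

Theorem 4.1 shows that play converges to (T, L), to (B, M), or to $(\alpha\mathrm T+(1-\alpha)\mathrm B,\ \mathrm R)$ with $1/3<\alpha<2/3$.

The last case has positive probability from the uniform start. While R is played, the row strategy stays uniform. The log-odds $X_t,Y_t$ of L and M against R then follow random walks with equally likely steps $\eta_2$ and $-2\eta_2$. Both walks have negative drift, so R is played forever with probability
$$\mathbb E\prod_t(1+e^{X_t}+e^{Y_t})^{-1}>0.$$
On this event no pure equilibrium is ever played.

**Finite improvement paths do not suffice.** Let each of two players have two actions. The first is always indifferent, and the second wants to match the first. Every improvement path is finite. From the uniform start, however, the second player's log-odds follow a recurrent random walk (D'Andrea et al., 2024, Example 1).

## 7 Conclusion

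Exponential weights with sampled actions converges and has bounded regret at every constant learning rate, in all two-player potential games and in the many-player classes of Lemma 5.2. We do not know whether Assumption 5.1 can be removed. Our proof uses a quadratic function of the action counts, and we have no substitute for it under general higher-order ties.

## Appendix A Proof Roadmap

We describe play by its deviations from a reference profile. A round is *calm* if these deviations are neutral and do not interact. The proof has four steps.

1. **Killed processes.** We compare (EW) with chains that draw only calm rounds (Lemmas C.1 and C.2).
2. **Escape.** If two of the most likely interacting deviations reinforce each other, some odds grow to a fixed ceiling with probability bounded below, however small they start (Lemma C.3).
3. **Occupation bound.** Escape and an induction on the number of deviations bound the total interaction before the ceiling is reached (Proposition C.4).
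4. **Convergence.** With probability bounded below, play either stays calm forever or makes a profile of higher potential likely (Lemma C.7). The potential has finitely many values, so play is eventually calm. Lemma C.8 then identifies the limit.

## Appendix B Additional Related Work

**Regularized learning in games.** Giannou et al. (2021) identify strict equilibria as the stable outcomes of regularized learning under noisy feedback. Bailey et al. (2021) study sampled exponential weights in zero-sum games. With expected payoffs, Anagnostides et al. (2022) obtain constant regret in potential games for optimistic updates at small rates. Anagnostides et al. (2026) show that regularized learning can need exponentially many rounds in potential games.

**Proof techniques.** Climbing the levels of a potential with probability bounded below is the method of Marden et al. (2009), who add inertia and exclude ties. The nearly monotone quantity in Lemma C.3 adapts the fictitious-play argument of Monderer and Shapley (1996b). Stopped supermartingales and killed processes are classical tools, which Emmanouilidis et al. (2026) apply to SGD at arbitrary stepsizes when the noise is bounded by the loss. Our auxiliary chains resemble the growth model of Menshikov and Shcherbakov (2020), but have interactions of both signs.

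## Appendix C Proofs for Potential Games

### C.1 Notation

Only differences between a player's own payoffs enter (EW). We therefore replace $u_i$ by $\Phi$ and $\eta_i$ by $w_i\eta_i$. Let $\eta_{\min},\eta_{\max}$ be the extreme rates and put $R=\eta_{\max}(\max\Phi-\min\Phi)$.

Fix a reference profile $o$. Let $m$ be the number of deviations and $V_0$ the set of neutral ones. Set $D_{bc}=0$ when $b,c\in V_0$ belong to the same player, so that $D$ is symmetric with zero diagonal. Call $b,c\in V_0$ *neighbors*, written $b\sim c$, if $D_{bc}\neq0$. Let $d$ be the smallest nonzero $|D_{bc}|$, when there is one.

For a deviation $b$ of player $i$, put $\eta_b=\eta_i$ and define the *odds* $x_b=p_i(b)/p_i(o_i)$. Write $a^t=o[S^t]$. Then (EW) draws a feasible set $S$ with probability proportional to $\prod_{b\in S}x_b$, and updates
$$x_b^{t+1}=x_b^te^{\xi_b(S^t)},\qquad \xi_b(S)=\eta_b\big[\varphi(S_{-b}+b)-\varphi(S_{-b})\big],\qquad|\xi_b|\le R. \tag{2}$$
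Here $S_{-b}$ is $S$ without the deviation, if any, of the player who owns $b$.

A feasible set is *calm* if it lies in $V_0$ and contains no two neighbors. For $W\subseteq V_0$, the *$W$-chain* draws a calm subset $S$ of $W$ with probability proportional to $\prod_{b\in S}x_b$, and updates **all** odds by (2). Its law is $\mathbb P_W$.

Let $W^\circ$ be the set of members of $W$ that have a neighbor in $W$. The other members of $W$ are *isolated*. For $\theta\in(0,1)$ define
$$s(x)=\max_{b\in W^\circ}x_b,\qquad\tau_h=\inf\{t:s(x^t)>h\},\qquad I_\theta^W(x)=\sum_{b,c\in W:\ b\sim c}x_b^\theta x_c .$$
The sum is over ordered pairs, and $\max\emptyset=0$.

Fix $B\ge1$ and put $K=(1+B)^m$. Every $W$-chain below starts with odds at most $B$ on $W$, and $0<h\le B$. Constants $C$ may change between lines. They depend on the game, the rates, $B$ and $\theta$, but never on $h$ or the starting state.

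### C.2 Preparatory Lemmas

We first show that calm rounds act linearly on neutral deviations. This is the only use of Assumption 5.1.

**Lemma C.1 (Calm rounds).** If $S$ is calm, then $\varphi(S)=0$, and $\xi_b(S)=\eta_b\sum_{c\in S}D_{bc}$ for every $b\in V_0$.

*Proof.* We show by induction on $|S|$ that $\varphi(S)=0$, and that $\varphi(S+b)=\sum_{c\in S}D_{bc}$ whenever the owner of $b\in V_0$ does not deviate in $S$. For $|S|\le1$ this holds by definition.

Otherwise write $S=S'+c+z$ with $c,z$ distinct and outside $S'$. Since $D_{cz}=0$, equation (1) gives
$$\varphi(X+c+z)=\varphi(X+c)+\varphi(X+z)-\varphi(X)$$
for both $X=S'$ and $X=S'+b$. This completes the induction. Apply the result to $S_{-b}$ and recall that $D$ vanishes within a player. ∎

In particular, isolated odds never change in the $W$-chain, so all odds in $W$ are at most $B$ before $\tau_B$. At such a state, for $c\in W$,
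$$\mathbb P_W(S=\emptyset)\ge\frac1K,\qquad\mathbb P_W(S=\{c\})\ge\frac{x_c}K,\qquad\mathbb P_W(c\in S)\le x_c. \tag{3}$$
The last bound holds because removing $c$ from a calm set leaves a calm set.

**Lemma C.2 (Killed processes).** Let $P$ be the law of (EW) and $W'\subseteq V_0$, or let $P=\mathbb P_W$ and $W'\subseteq W$. Call a round a *violation* if its set is not a calm subset of $W'$, and let $q(x)$ be its probability under $P$ at state $x$. For every stopping time $\tau\le\infty$ and $G\in\mathcal F_\tau$,
$$P(G,\ \text{no violation before }\tau)=\mathbb E_{W'}\Big[\mathbf 1_G\prod_{t<\tau}(1-q(x^t))\Big]\le\mathbb P_{W'}(G). \tag{4}$$
Suppose also that $1-q\ge1/K$ before $\tau$, that $\mathbb E_{W'}\sum_{t<\tau}q(x^t)\le C_0$, and that $\mathbb P_{W'}(G)\ge3/4$. Then the left side of (4) is at least $\frac12e^{-4KC_0}$.

*Proof.* The one-step probability of each calm subset of $W'$ under $P$ is $1-q(x)$ times its probability under $\mathbb P_{W'}$. Multiplying along paths gives (4), with a monotone limit on $\{\tau=\infty\}$.

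For the lower bound, Markov's inequality shows that $G\cap\{\sum_{t<\tau}q\le4C_0\}$ has $\mathbb P_{W'}$-probability at least $1/2$. On this event use $-\log(1-q)\le q/(1-q)\le Kq$. ∎

Call a state *$M$-hot* if some $b,c\in W$ satisfy $D_{bc}>0$ and $\min(x_b,x_c)\ge s(x)/M$.

**Lemma C.3 (Escape).** For each $M\ge1$ there are $C_M<\infty$ and $\pi_M>0$ with the following property. For a $W$-chain started at an $M$-hot state, there is a stopping time $\sigma$ with $1\le\sigma\le\tau_B$ and $\mathbb E_W\sigma\le C_M/s(x^0)$ such that, with probability at least $\pi_M$,
$$\tau_B<\infty\quad\text{and}\quad s(x^t)>2s(x^0)\ \text{ for all }\sigma\le t<\tau_B .$$

*Proof.* A *move* is a round whose set meets $W^\circ$. Odds in $W$ change only at moves. By (3), before $\tau_B$ a move has probability between $s/K$ and $ms$, where $s=s(x)$. Hence, for $z\in W^\circ$,
$$\mathbb P_W(z\in S\mid\text{move})\le\frac{Kx_z}s,\qquad\mathbb P_W(S=\{z\}\mid\text{move})\ge\frac{x_z}{Kms}. \tag{5}$$

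**A nearly monotone quantity.** For $z\in W^\circ$, let $\nu_z$ count the plays of $z$ so far, and put
$$y_z=\frac1{\eta_z}\log\frac{x_z}{2s(x^0)},\qquad L=\log\frac{s(x)}{2s(x^0)},$$
$$U=\sum_z\frac{\nu_z}{\eta_z},\qquad H=\langle y^0,\nu\rangle+\tfrac12\nu^\top D\nu .$$
Lemma C.1 gives $y=y^0+D\nu$. Since $y^0\le0$ and $y_z\le L/\eta_z$,
$$LU\ge\langle y,\nu\rangle=2H-\langle y^0,\nu\rangle\ge2H,\qquad H\le CU^2. \tag{6}$$

Consider a move $S$, and mark the values after it by primes. Put $\Delta=U'-U\le m/\eta_{\min}$. Since $D$ vanishes on $S\times S$,
$$H'-H=\sum_{z\in S\cap W^\circ}y_z=L\Delta-\Gamma,\qquad\Gamma=\sum_{z\in S\cap W^\circ}\frac{\log(s/x_z)}{\eta_z}\ge0 .$$
By (5) and the inequality $v\log(1/v)\le1$, the conditional mean of $\Gamma$ is at most $Km/\eta_{\min}$. When $U>0$, (6) gives
$$H'\ge H\Big(1+\frac{2\Delta}U\Big)-\Gamma=\frac H{U^2}(U'^2-\Delta^2)-\Gamma,$$
and therefore
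$$\frac{H'}{U'^2}\ge\frac H{U^2}-\frac{C+\Gamma}{U'^2}. \tag{7}$$
After $j$ moves, $U\ge j/\eta_{\max}$. Thus, given the first $2k$ moves, the error terms in (7) over all later moves before $\tau_B$ have expected sum at most $C_1/k$, where $C_1$ does not depend on $k$.

**A favorable start.** Let $\sigma$ be the time just after the $2k$-th move, or $\tau_B$ if that is earlier. Until $\sigma$, odds in $W$ change by a factor of at most $e^{2kR}$. Hence $\mathbb E_W\sigma\le2kKe^{2kR}/s(x^0)$.

Let $b,c$ witness that the initial state is hot. Consider the list consisting of $k$ copies of $\{b\}$ followed by $k$ copies of $\{c\}$. By (5), the moves before $\sigma$ follow this list with probability at least
$$\pi_0=\big(e^{-4kR}/(KmM)\big)^{2k}.$$
If $\sigma=\tau_B$, the desired event holds. Otherwise, at time $\sigma$,
$$H\ge k^2d-\frac{2k\log(2M)}{\eta_{\min}},\qquad U\le\frac{2k}{\eta_{\min}} .$$
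Put $\kappa=d\eta_{\min}^2/16$. Fix $k$ large enough that these bounds imply $H/U^2\ge2\kappa$, and that $C_1/k\le\kappa/2$.

By Markov's inequality, with conditional probability at least $1/2$ we have $H/U^2\ge\kappa$ from $\sigma$ until $\tau_B$. Then (6) gives $L\ge2\kappa U>0$. Moves keep occurring before $\tau_B$, and each increases $U$ by at least $1/\eta_{\max}$, so $\tau_B<\infty$. Take $\pi_M=\pi_0/2$. ∎

### C.3 The Occupation Bound

**Proposition C.4.** For every $W\subseteq V_0$ and $\theta\in(0,1)$,
$$\mathbb E_W\sum_{t<\tau_h}I_\theta^W(x^t)\le Ch^\theta .$$

We use induction on $|W|$, for all $\theta$ simultaneously. The induction needs two lemmas. The first concerns a deviation that is updated but never played.

**Lemma C.5 (Unplayed deviations).** Suppose Proposition C.4 holds for $W$, and let $b\notin W$. Assume one of the following.

- The deviation $b$ is not neutral. In this case put $r=1$.
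- The deviation $b$ is neutral, all its neighbors in $W$ start with odds at most $h$, and one of them is isolated in $W$ with odds exactly $h$. In this case put $r=h$.

Then, with $\tau=\min(\tau_h,\inf\{t:x_b^t>h\})$,
$$\mathbb E_W\sum_{t<\tau}r\,(x_b^t)^\theta\le Ch^\theta.$$

*Proof.* Write $\xi=\xi_b(S)$, and let $\mu(x)$ be its mean at state $x$. By (3), before $\tau$ the second moment of $\xi$ lies between two positive constant multiples of $r$. For the lower bound, use $S=\emptyset$ in the first case and the singleton of the isolated neighbor in the second. Since $|\xi|\le R$, Taylor's theorem gives constants $c_2,C_2>0$ with
$$\alpha\mu+c_2\alpha^2r\le\mathbb E[e^{\alpha\xi}-1]\le\alpha\mu+C_2\alpha^2r\qquad(0<\alpha\le1). \tag{8}$$
Put $\varepsilon=c_2\theta/4$.

**Segments of nearly constant drift.** Suppose two states agree on $W$, except on a set $X$ where both have odds at most $\gamma h$. Their laws of $S$ coincide after conditioning on $S\cap X=\emptyset$. By (3), each law is within total variation $m\gamma h$ of this conditioned law. The two drifts therefore differ by at most $4Rm\gamma h$. Since $h\le Br$, we can fix $\gamma>0$ so that this difference is at most $\varepsilon r$.

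Mark each round that plays a neighbor of some $z\in W$ with $x_z\ge\gamma he^{-R}$. A round is marked with probability at most $(\gamma he^{-R})^{-\theta}I_\theta^W(x)$. By Proposition C.4 for $W$, the expected number of marked rounds before $\tau$ is at most $C$.

Cut the rounds before $\tau$ into segments, ending a segment at each marked round. Within a segment, any odds in $W$ that have changed were below $\gamma h$ at its start and are still below $\gamma h$. Thus $\mu$ stays within $\varepsilon r$ of its value $\mu_0$ at the start of the segment.

**The contribution of a segment.** If $\mu_0\ge-2\varepsilon r$, then (8) gives $\mathbb E[e^{\theta\xi}-1]\ge\theta\varepsilon r$ throughout. The final value of $x_b$ is at most $he^R$. Optional stopping bounds the conditional expected sum of $rx_b^\theta$ by $(he^R)^\theta/(\theta\varepsilon)$.

If $\mu_0<-2\varepsilon r$, take $\alpha=\min\{\theta,\varepsilon/(2C_2)\}$. Then $\mathbb E[e^{\alpha\xi}-1]\le-\alpha\varepsilon r/2$ throughout, so the conditional expected sum of $rx_b^\alpha$ is at most $2h^\alpha/(\alpha\varepsilon)$. Also $x_b^\theta\le h^{\theta-\alpha}x_b^\alpha$.

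In both cases the segment contributes at most $Ch^\theta$. Summing over segments proves the lemma. ∎

**Lemma C.6 (Holding the largest odds fixed).** Suppose $W^\circ\ne\emptyset$ and Proposition C.4 holds for all proper subsets of $W$. Choose $c\in W^\circ$ with $x_c^0=s_0:=s(x^0)$, and obtain $W'$ by deleting the neighbors of $c$ from $W$. Let $\tau'$ be the first time that some odds in $W^\circ$ exceed $s_0$. Then
$$\mathbb E_{W'}\sum_{t<\tau'}I_\theta^W(x^t)\le Cs_0^\theta .$$

*Proof.* Pairs within $W'$ are covered by Proposition C.4 for $W'$ with $h=s_0$, because $(W')^\circ\subseteq W^\circ$.

Every other pair contains a neighbor $b$ of $c$. Before $\tau'$, its term is at most
$$\max(x_b^\theta s_0,\ s_0^\theta x_b)=s_0x_b^\theta.$$
The deviation $c$ is isolated in $W'$, and every neighbor of $b$ in $W$ starts with odds at most $s_0$. So Lemma C.5 applies to $W'$ with $r=h=s_0$. ∎

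*Proof of Proposition C.4.* The claim is trivial if $W^\circ=\emptyset$ or $\tau_h=0$. Otherwise, assume it for all proper subsets of $W$. Fix a finite horizon $T$, and put $\tau=\min(\tau_h,T)$ and
$$J=\mathbb E_W\sum_{t<\tau}I_\theta^W(x^t)<\infty.$$

**Reduction to positive pairs.** Split $J=J^++J^-$ according to the sign of $D_{bc}$. The odds of $b\in W^\circ$ can rise only if some $c$ with $D_{bc}>0$ is played. They fall if $S=\{c\}$ with $D_{bc}<0$. By (3), the conditional mean increment of $x_b^\theta$ is at most
$$x_b^\theta\Big(e^R\sum_{c\in W:D_{bc}>0}x_c-\frac{1-e^{-\theta\eta_{\min}d}}K\sum_{c\in W:D_{bc}<0}x_c\Big).$$
Sum over $b\in W^\circ$ and $t<\tau$. The quantity $\sum_{b\in W^\circ} x_b^\theta$ is nonnegative and starts at most $mh^\theta$, so
$$J\le C_3(h^\theta+J^+). \tag{9}$$

**Pairs with small odds.** Let $J_{\rm low}$ be the part of $J$ formed by the terms $x_b^\theta x_c$ with $x_b\le s(x)/M$, where $M\ge1$ will be chosen below.

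Divide time into epochs. At the start of an epoch, choose $c$ and $s_0$ as in Lemma C.6. The epoch ends with the first round that plays a neighbor of $c$ or raises $s(x)$ above $s_0$. Thus $s(x^t)=s_0$ at the start of every round of the epoch.

The low terms in such a round total at most $(s_0/M)^{\theta/2}I^W_{\theta/2}(x^t)$. By (4) and Lemma C.6 with exponent $\theta/2$, their conditional expected sum over the epoch is at most $CM^{-\theta/2}s_0^\theta$.

Every epoch begun before $\tau$, except the last, ends with a round $t<\tau$ that plays a neighbor of some $b\in W^\circ$ with $x_b^t\ge s_0e^{-R}$. By (3),
$$\mathbb E_W\sum_{\rm epochs}s_0^\theta\le h^\theta+e^R\,\mathbb E_W\sum_{t<\tau}\sum_{b\in W^\circ}(x_b^t)^\theta\,\mathbf 1\{S^t\text{ contains a neighbor of }b\}\le h^\theta+e^RJ .$$
Therefore, with $C_4$ independent of $M$,
$$J_{\rm low}\le C_4M^{-\theta/2}(h^\theta+J). \tag{10}$$

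**Hot states.** Let $J_{\rm hot}$ be the part of $J$ collected at $M$-hot states. Fix $\lambda=2^{-j}h$ with $j\ge0$, and consider the visits before $\tau_h$ to hot states with $s(x)\in(\lambda/2,\lambda]$.

At the first such visit, open a window of length $\sigma$ as in Lemma C.3. Open another at the first such visit after it closes, and continue in this way. Each window has conditional expected length at most $2C_M/\lambda$, and is the last with conditional probability at least $\pi_M$. The expected number of visits is therefore at most $2C_M/(\pi_M\lambda)$.

Each visit contributes at most $m^2\lambda^{1+\theta}$. Summing over $j$ gives
$$J_{\rm hot}\le C_M'h^\theta. \tag{11}$$

**Combining the bounds.** If $x_c\le x_b$, then $x_b^\theta x_c\le x_c^\theta x_b$. Hence the pairs with $\min(x_b,x_c)\le s(x)/M$ contribute at most $2J_{\rm low}$. Any other positive pair makes the state hot, so
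$$J^+\le2J_{\rm low}+J_{\rm hot}.$$
Choose $M$ with $2C_3C_4M^{-\theta/2}\le1/2$. Then (9)–(11) give $J\le J/2+Ch^\theta$, with $C$ independent of $T$. Let $T\to\infty$. ∎

### C.4 Proof of Theorems 4.1 and 5.3

> **Proof Roadmap.** Lemma C.7 transfers the occupation bound to (EW). Repeating it gives finite length and shows that play is eventually calm. Lemma C.8 shows that deviations played infinitely often cannot be neighbors. The remaining log-odds can then be compared with ordinary random walks.

Start (EW) with all odds relative to $o$ at most $B$. A *trial* with parameters $(o,B)$ ends after the first round that is not calm or takes some odds above $B$. Let $\zeta\le\infty$ be its number of rounds. Define also
$$\delta_t=\min_{v\in\mathbb R}\ p^t(\Phi\ne v).$$

**Lemma C.7 (Staying or climbing).** For each $B\ge1$ there are $C<\infty$, $\pi>0$ and $B'\ge1$ such that every trial satisfies $\mathbb E\sum_{t<\zeta}\delta_t\le C$ and succeeds with probability at least $\pi$. Here *success* means one of the following:

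- $\zeta=\infty$;
- at time $\zeta$, all odds relative to some $o'$ with $\Phi(o')>\Phi(o)$ are at most $B'$.

*Proof.* Consider the $V_0$-chain, and let $\tau$ be the first time that any odds exceed $B$. Proposition C.4 and Lemma C.5, with $h=B$ and $\theta=1/2$, give
$$\mathbb E_{V_0}\sum_{t<\tau}\Big(I_{1/2}^{V_0}(x^t)+\sum_{b\notin V_0}(x_b^t)^{1/2}\Big)\le C. \tag{12}$$
The probability that (EW) draws a set that is not calm satisfies
$$q(x)\le\sum_{b\notin V_0}x_b+\sum_{b\sim c}x_bx_c.$$
Since $x_b\le(Bx_b)^{1/2}$ before $\tau$, (12) gives $\mathbb E_{V_0}\sum_{t<\tau}q(x^t)\le C$. Lemma C.1 gives $\delta_t\le q(x^t)$, so the first claim follows from (4).

Suppose $\tau<\infty$ in the $V_0$-chain, and put $t=\tau-1$. Some $b$ has $x_b^t>e^{-R}$ and $\xi_b(S^t)>0$. Define a feasible set $S'$ as follows.

- If $b\notin V_0$, take $S'=S^t_{-b}+b$.
- If $b\in V_0$, choose $c\in S^t$ with $D_{bc}>0$ and take $S'=\{b,c\}$.

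In both cases Lemma C.1 gives $\varphi(S')>0$.

Fix $\rho\le e^{-R}$, and call the exit *bad* if some $c\in S'$ has $x_c^t<\rho$. Such a $c$ differs from $b$, so it was played in round $t$. By (3) and (12), a bad exit has probability at most
$$\mathbb E_{V_0}\sum_{t<\tau}\Big(m\rho\,e^{R/2}\sum_{b\notin V_0}(x_b^t)^{1/2}+\rho^{1/2}e^R\sum_{b\sim c}(x_c^t)^{1/2}x_b^t\Big)\le C\rho^{1/2}.$$
Choose $\rho$ so that this is at most $1/4$.

After an exit that is not bad, all odds relative to $o'=o[S']$ are at most $B'=Be^{2R}/\rho$. Before $\tau$, (EW) draws the empty set with probability at least $1/K$, so $1-q\ge1/K$. Apply the lower bound of Lemma C.2 to the event that no bad exit occurs. There are finitely many profiles $o$, so the constants can be chosen uniformly in $o$. ∎

**Lemma C.8 (Neighbors do not both survive).** If $W^\circ\ne\emptyset$, then the event
$$E_W=\{\tau_B=\infty\text{ and every member of }W\text{ is played infinitely often}\}$$
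has $\mathbb P_W$-probability zero.

*Proof.* It suffices to show that $\mathbb P_W(E_W)\le1-\pi'$ for some $\pi'>0$ independent of the starting state. Then $\mathbb P_W(E_W\mid\mathcal F_t)\le1-\pi'$ for all $t$, while Lévy's zero–one law says that this converges to $\mathbf 1_{E_W}$.

Take $c,s_0,W',\tau'$ as in Lemma C.6. Before $\tau'$, the violation probability for $W'$ satisfies $1-q\ge1/K$ and
$$q(x)\le\sum_{b\in W:\,b\sim c}x_b\le s_0^{-1/2}I^W_{1/2}(x).$$
Thus $\mathbb E_{W'}\sum_{t<\tau'}q(x^t)\le C$.

If $\tau'<\infty$, the last round plays some $z$ with $D_{bz}>0$, where $b\in W^\circ$ has $x_b>s_0e^{-R}$. The $\mathbb P_{W'}$-probability that this happens with $x_z<\rho s_0$ is at most
$$\frac{(\rho s_0)^{1/2}e^R}{s_0}\,\mathbb E_{W'}\sum_{t<\tau'}I^W_{1/2}(x^t)\le C\rho^{1/2}.$$
Fix $\rho\le1$ so that this is at most $1/4$. Every other exit leads to an $M$-hot state with $M=e^{2R}/\rho$.

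By Lemma C.2, with probability bounded below, the $W$-chain either never plays a neighbor of $c$ or reaches such a state. In the first case $E_W$ fails. In the second, either $\tau_B$ has already occurred, or Lemma C.3 gives $\tau_B<\infty$ with probability at least $\pi_M$. ∎

*Proof of the theorems.*

**Finitely many trials.** Put $B_1=1$, and let $B_{j+1}$ be the constant $B'$ that Lemma C.7 assigns to $B_j$. We cover the trajectory by consecutive trials, grouped into runs.

A run begins with parameters $(o,B_1)$, where each $o_i$ is a currently most likely action. If its $j$-th trial ends successfully, the next has parameters $(o',B_{j+1})$. If a trial fails, a new run begins.

The value $\Phi(o)$ increases strictly along a run, so a run contains at most $|A|$ trials. Let $\pi$ be the smallest success probability for $B_1,\dots,B_{|A|}$. Conditionally on the past, a run has no failure with probability at least $\pi^{|A|}$, and it then ends in an infinite trial. The expected number of trials is therefore at most $|A|\pi^{-|A|}$. Lemma C.7 gives, uniformly in $p^0$,
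$$\mathbb E\sum_{t\ge0}\delta_t\le C. \tag{13}$$

**Finite length.** Let $v$ attain the minimum in $\delta_t$. Up to normalization, (EW) multiplies $p_i^t(b)$ by
$$f(b)=e^{\eta_i(\Phi(b,a^t_{-i})-v)}\in[e^{-R},e^R].$$
Therefore
$$\|p_i^{t+1}-p_i^t\|_1\le2e^R\sum_bp_i^t(b)|f(b)-1|\le2e^{2R}\,p_i^t\{b:\Phi(b,a^t_{-i})\ne v\}.$$
The right side has conditional mean $2e^{2R}\delta_t$. Part 1 follows from (13).

**The surviving deviations.** For a profile $o$, a set $W$ of neutral deviations, and integers $B\ge1$ and $t_0\ge0$, let $E$ be the event that:

- from time $t_0$ on, all odds are at most $B$ and each $S^t$ is a calm subset of $W$;
- every member of $W$ is played infinitely often.

Almost surely some trial is infinite, so one of these countably many events occurs. Fix one and condition on $\mathcal F_{t_0}$. By (4), the law of the future on $E$ is dominated by $\mathbb P_W$ started at $x^{t_0}$. By Lemma C.8, we may assume that $W^\circ=\emptyset$.

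**The limit.** Let $p^*$ have odds $x_b^{t_0}$ for $b\in W$ and zero odds for all other deviations. Every feasible subset of $W$ is calm, so $\Phi=\Phi(o)$ on the support of $p^*$.

Under $\mathbb P_W$, the odds in $W$ are constant and the rounds are independent with law $p^*$. For a deviation $b\notin W$ of player $i$, the process $\log x_b^t$ is therefore a random walk with bounded steps of mean
$$\mu_b=\eta_i\big(\Phi(b,p^*_{-i})-\Phi(o)\big).$$

If $\mu_b\ge0$ and the steps are not identically zero, the walk is almost surely unbounded above. This is incompatible with $E$. If the steps are identically zero, then $p_i^t(b)$ is bounded below on $E$. The conditional Borel–Cantelli lemma, applied to (EW), then makes $b$ played infinitely often, which is also incompatible with $E$.

Thus, almost surely on $E$, we have $\mu_b<0$ for all $b\notin W$, and $t^{-1}\log x_b^t\to\mu_b$ by the strong law. The odds in $W$ are constant and all other odds vanish exponentially. Hence $p^\infty=p^*$, this profile is a quasi-strict Nash equilibrium, and parts 2 and 3 follow. ∎

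### C.5 Proof of Corollaries 4.2 and 5.4

The normalization in Appendix C.1 leaves $\eta_i\mathrm{Reg}_i$ unchanged. Telescoping (EW) and using $p_i^T(b)\le1$ gives
$$\eta_i\mathrm{Reg}_i(T)\le\log\frac1{\min_bp_i^0(b)}+\sum_{t<T}\log\sum_bp_i^t(b)\,e^{\eta_i(\Phi(b,a^t_{-i})-\Phi(a^t))}.$$
Since $\log v\le v-1$, the $t$-th summand is at most the nonnegative quantity
$$e^R\,p_i^t\{b:\Phi(b,a^t_{-i})\ne\Phi(a^t)\}.$$
If $b$ is drawn independently from $p_i^t$, both $a^t$ and $(b,a^t_{-i})$ have conditional law $p^t$. This quantity therefore has conditional mean at most $2e^R\delta_t$. Sum over all $t\ge0$ and apply (13). ∎

### C.6 Proof of Lemma 5.2

With two players, $S$ must be empty in (1), and the expression there equals $D_{bc}$. Without neutral deviations there is nothing to check.

For a pairwise potential, the expression in (1) does not depend on $S$, so it again equals $D_{bc}$. Now consider a congestion game with player weights $\omega_i$, where resource $j$ has cost $\alpha_j\ell+\beta_j$ at load $\ell$. It has the pairwise weighted potential (Fotakis et al., 2005)
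$$\Phi(a)=-\sum_j\Big(\sum_{i:\,j\in a_i}(\alpha_j\omega_i^2+\beta_j\omega_i)+\alpha_j\sum_{i<k:\ j\in a_i\cap a_k}\omega_i\omega_k\Big),\qquad w_i=\frac1{\omega_i}.$$

For load balancing, the potential of Rosenthal (1973) is $-\sum_jF_j(\ell_j)$, where $\ell_j$ is the load of resource $j$ and each $F_j$ is strictly convex on the integers. A deviation $b$ changes the loads by a vector $v_b$ with one entry $+1$ and one entry $-1$.

Resource $j$ contributes zero to the expression in (1) if $v_b(j)v_c(j)=0$. Otherwise it contributes a nonzero term of sign $-v_b(j)v_c(j)$. If $b$ and $c$ share two resources, then $v_b=\pm v_c$, so the two terms have the same sign. Hence $D_{bc}=0$ only if $b$ and $c$ share no resource, and then the expression vanishes for every $S$. ∎
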